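# Optimal and Exact Hybrids of the Matérn Covariance with a Prescribed Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid Cauchy–Matérn class of Alegría, Ramírez and Porcu inherits two exponents from its parents: the smoothness of the Matérn model and the decay rate of the Cauchy model. We show that a hybrid can reproduce the parent functions themselves, and we determine the cost. For any Gaussian scale mixture $\psi$ vanishing at infinity, we give an explicit covariance, valid in all dimensions, that is within $O(e^{-c/h^2})$ of the Matérn model and within $O(e^{-\xi h^2})$ of $\psi$ at distance $h$. Neither order can be improved. For a tail $h^{-\gamma}$, the best constants satisfy $\log\xi\sim-(3/\gamma)(c/\alpha^2)^{1/3}$ as $c\to\infty$, where $\alpha$ is the Matérn scale. In a fixed dimension $d$, the agreement can be exact on $[0,r]$ and on $[R,\infty)$. We characterize the smooth tails for which this is possible, hole effects included. For $\gamma<d$, the smallest $R$ is asymptotic to an explicit multiple of $r^{d/\gamma}$.

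## 1. Introduction

An isotropic covariance function describes a random field at two different scales. Its behaviour near the origin governs smoothness and interpolation (Stein, 1999). Its behaviour at large distances governs long memory and the presence of negative correlations, known as the hole effect. A modeller would like to choose the two separately.

The Matérn family indexes smoothness, but its tail is always exponential. The Generalized Cauchy family (Gneiting and Schlather, 2004) has polynomial tails, but offers no control of mean square differentiability. The confluent hypergeometric class of Ma and Bhadra (2023) controls both. For $d\le3$ and integrable tails, its Gaussian measure on a bounded set is equivalent to a Matérn one. Emery, Porcu and Bevilacqua (2025) combine smoothness with compact support and hole effects.

Alegría, Ramírez and Porcu (2023) glue together the mixing functions of two Gaussian scale mixtures. Their main result (their Propositions 3.1 and 3.2) is a covariance, valid in all dimensions, with Matérn differentiability and Cauchy decay. It differs from a multiple of the Matérn model by a nonzero entire function, so its contact with that model has finite order. Exact local agreement is known for the zero tail, through cut-off embedding (Gneiting et al., 2006) and smooth truncation (Bachmayr, Cohen and Migliorati, 2018; Bachmayr et al., 2020). Smooth truncation treats the tail as a small integrable perturbation, which is not possible under long memory.

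This paper determines how closely one covariance can follow both of its parents. We strengthen the hybrid Cauchy–Matérn result in three ways.

1. Keeping validity in all dimensions, we obtain contact of infinite order at the origin and Gaussian closeness to any prescribed scale mixture vanishing at infinity. For power tails we find the sharp trade-off between the two (Propositions 3.1 and 3.2).
2. In a fixed dimension we obtain equality with both parents, under a necessary and sufficient condition on the tail (Proposition 3.3).
3. We find how long the transition between the parents must be, with the sharp constant for tails $h^{-\gamma}$, $\gamma<d$ (Proposition 3.4).

Section 2 fixes notation. Section 3 contains the results and their proofs. Section 4 evaluates the constants in special cases, and Section 5 discusses consequences and open questions.

## 2. Background

We identify a radial function on $\mathbb R^d$ with its profile in $h=|x|$. We write $B_a$ for the ball of radius $a$ about the origin and $|B_a|$ for its volume. The symbol $\sim$ means that the ratio tends to one.

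Let $\Phi_d$ be the class of continuous isotropic covariances on $\mathbb R^d$, and let $\Phi_\infty=\bigcap_d\Phi_d$. By Schoenberg (1938), $\psi\in\Phi_\infty$ if and only if
$$\psi(h)=\int_{[0,\infty)}e^{-uh^2}\,G(du)\tag{2.1}$$
for a finite positive measure $G$, its Schoenberg measure. Let $\Phi_\infty^0$ be the subclass vanishing at infinity, for which $G(\{0\})=0$. Differentiating (2.1) gives, for each multi-index $j$,
$$|\partial^j\psi(x)|\le C_j|x|^{-|j|}\psi(|x|/2),\qquad x\ne0.\tag{2.2}$$
For integrable $w$ we put $\widehat w(\omega)=(2\pi)^{-d}\int e^{-i\omega\cdot x}w(x)\,dx$. We write $\Omega(|\omega|)$ for the characteristic function of the uniform law on the unit sphere of $\mathbb R^d$.

**Example 2.1 (Matérn).** Fix $\alpha,\nu>0$ throughout, and let
$$\varphi_{\mathcal M}(h)=\frac{2^{1-\nu}}{\Gamma(\nu)}(h/\alpha)^\nu K_\nu(h/\alpha).$$
Its Schoenberg measure $G_{\mathcal M}$ is a probability measure with density $g_{\mathcal M}$, and its spectral density is $f$, where
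$$g_{\mathcal M}(u)=\frac{u^{-\nu-1}e^{-1/(4\alpha^2u)}}{(2\alpha)^{2\nu}\,\Gamma(\nu)},\qquad f(\omega)=\frac{\alpha^d\,\Gamma(\nu+d/2)}{\pi^{d/2}\,\Gamma(\nu)}(1+\alpha^2|\omega|^2)^{-\nu-d/2}.$$

**Example 2.2 (Power tails).** We say that $\psi\in\Phi_\infty$ has a *power tail* if $\psi(h)\sim bh^{-\gamma}$ as $h\to\infty$, with $b,\gamma>0$. The Cauchy model $(1+h^2/\beta)^{-\gamma/2}$ has $b=\beta^{\gamma/2}$. The Generalized Cauchy and confluent hypergeometric models are further examples. Karamata's Tauberian theorem gives
$$G([0,u])\sim\frac{b\,u^{\gamma/2}}{\Gamma(1+\gamma/2)},\qquad u\to0.\tag{2.3}$$

In a given dimension $d$, fix an integer $N>2\nu+d$. Let $X$ be the Banach space of real radial functions whose weak derivatives up to order $N$ are integrable. Its elements are continuous, and integration by parts gives
$$|\widehat w(\omega)|\le C\|w\|_X(1+|\omega|)^{-N}\le C'\|w\|_X\,f(\omega).\tag{2.4}$$
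Fix a smooth radial $\chi$ equal to $1$ on $B_1$ and to $0$ outside $B_2$, and put $\chi_r=\chi(\cdot/r)$. As $R\to\infty$, $(1-\chi_R)w\to0$ in $X$ for every $w\in X$. By (2.2), this also holds for $w=\varphi_{\mathcal M}$.

## 3. Optimal and Exact Hybrid Classes

### 3.1 Hybrids Valid in All Dimensions

Let $\psi\in\Phi_\infty^0$ have Schoenberg measure $G$. Members of $\Phi_\infty$ are analytic on $(0,\infty)$, so two distinct members cannot agree on an interval. For $c,\xi>0$, we call $\varphi\in\Phi_\infty$ a *$(c,\xi)$-hybrid* if
$$\varphi(h)-\varphi_{\mathcal M}(h)=O(e^{-c/h^2})\ \ (h\to0),\qquad\varphi(h)-\psi(h)=O(e^{-\xi h^2})\ \ (h\to\infty).\tag{3.1}$$

**Lemma 3.1.** *Let $\varphi\in\Phi_\infty$ have Schoenberg measure $H$. The first estimate in (3.1) holds if and only if*
$$K(x):=\int\cos(x\sqrt u)\,(H-G_{\mathcal M})(du)=0,\qquad0\le x\le2\sqrt c.\tag{3.2}$$
*The second holds if and only if $H=G$ on $[0,\xi)$. When both hold, then for all $h>0$,*
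$$|\varphi(h)-\varphi_{\mathcal M}(h)|\le2e^{-c/h^2},\qquad|\varphi(h)-\psi(h)|\le\max\{1,\psi(0)\}\,e^{-\xi h^2}.$$

**Proof.** Fubini's theorem gives
$$\varphi(h)-\varphi_{\mathcal M}(h)=\frac1{\sqrt\pi\,h}\int_0^\infty K(x)e^{-x^2/(4h^2)}dx,\qquad\varphi(h)-\psi(h)=h^2\int_0^\infty e^{-th^2}(H-G)([0,t])\,dt.\tag{3.3}$$
Under (3.2), $H$ is a probability measure and $|K|\le2$. Sufficiency and the two bounds follow, using $\operatorname{erfc}(y)\le e^{-y^2}$.

For necessity we use a classical fact. If $m(t)=O(1+t^{-1/2})$ and $\int_0^\infty e^{-zt}m(t)\,dt=O(e^{-az})$ as $z\to+\infty$, then $m=0$ a.e. on $(0,a)$. Indeed, $\int_0^ae^{z(a-t)}m(t)\,dt$ is entire of exponential type, and it is bounded on the closed left half-plane and on the positive axis. By the Phragmén–Lindelöf principle in the two remaining quadrants, it is constant. Its limit at $-\infty$ is zero, which proves the fact. Now apply it to both integrals in (3.3), substituting $t=x^2/4$ in the first. $\square$

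We achieve (3.2) by modulating the Matérn mixing function with a sine, in the spirit of Stieltjes' examples of distinct densities with equal moments. Given $c>0$, put
$$n=(c/\alpha^2)^{1/3},\qquad\ell=\frac1{4\alpha^2n},\qquad\text{so that}\quad2\sqrt c=\frac n{\sqrt\ell}.$$
For $z\in\mathbb C\setminus[\ell,\infty)$ and $u>\ell$, define, with principal branches,
$$\Theta(z)=(1+s)^{-2\nu}\exp\Big\{-n\Big(s+\frac1{1+s}\Big)\Big\},\qquad s=\sqrt{1-z/\ell},$$
$$\theta(u)=2\nu\arctan\sigma+\frac{n\sigma^3}{1+\sigma^2},\qquad\sigma=\sqrt{u/\ell-1}.$$

**Proposition 3.1.** *Let $\psi\in\Phi_\infty^0$ and $c>0$. Suppose that $0<\xi\le\ell/2$ and*
$$(G+G_{\mathcal M})([0,\xi))\le\frac{\pi n^\nu e^{-3n/2}}{2^{2\nu+1}\Gamma(\nu)},\tag{3.4}$$
*as holds for all small $\xi$. For $u>\ell$, put*
$$J(u)=\frac{\Gamma(\nu)}{\pi n^\nu}\int_{[0,\xi)}\frac{u}{(u-y)\,\Theta(y)}\,(G-G_{\mathcal M})(dy).$$
*Then*
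$$\varphi(h)=\int_{[0,\xi)}e^{-uh^2}G(du)+\int_\xi^\infty e^{-uh^2}g_{\mathcal M}(u)\,du-\int_\ell^\infty e^{-uh^2}g_{\mathcal M}(u)J(u)\sin\theta(u)\,du\tag{3.5}$$
*is positive definite in every dimension and is a $(c,\xi)$-hybrid.*

**Proof.** For $0\le y<\xi$ and $u>\ell$, we have $\Theta(y)\ge4^{-\nu}e^{-3n/2}$ and $u/(u-y)\le2$. Hence (3.4) gives $|J|\le1$. The mixing measure $H$ in (3.5) is therefore positive and finite, and it equals $G$ on $[0,\xi)$. It remains to check (3.2).

Fix $0\le x\le2\sqrt c$. The quantity $\operatorname{Re}\sqrt w=\sqrt{(|w|+\operatorname{Re}w)/2}$ does not decrease when $w$ is replaced by $w+1$. Thus
$$|\cos(x\sqrt z)|\le\exp\big(n\operatorname{Re}\sqrt{-z/\ell}\big)\le e^{n\operatorname{Re}s}.$$
Since $\operatorname{Re}(1+s)^{-1}>0$, the function $\cos(x\sqrt z)\Theta(z)$ is bounded by $|1+s|^{-2\nu}$. It is analytic off the cut $[\ell,\infty)$ and is $O(|z|^{-\nu})$ at infinity.

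On the upper side of the cut, $s=-i\sigma$, so
$$\Theta(u+i0)=(\ell/u)^\nu e^{-n\ell/u}e^{i\theta(u)}=\Gamma(\nu)\,n^{-\nu}\,u\,g_{\mathcal M}(u)\,e^{i\theta(u)}.$$
The value on the lower side is the complex conjugate. For $0\le y<\ell$, Cauchy's formula gives
$$\cos(x\sqrt y)\,\Theta(y)=\frac{\Gamma(\nu)}{\pi n^\nu}\int_\ell^\infty\cos(x\sqrt u)\,\frac{u\,g_{\mathcal M}(u)\sin\theta(u)}{u-y}\,du.$$
Dividing by $\Theta(y)$ and integrating against $G-G_{\mathcal M}$ over $[0,\xi)$ yields (3.2). $\square$

When $\psi$ is the Cauchy model, the first two terms of (3.5) are the hybrid of Alegría, Ramírez and Porcu with unit weights and a common threshold. The third term removes the whole Taylor series of its discrepancy from $\varphi_{\mathcal M}$. Indeed, (3.2) and (3.3) show that $\varphi-\varphi_{\mathcal M}$ is smooth with all derivatives zero at the origin. In particular, both conclusions of their result are retained: the field is $k$ times mean square differentiable exactly when $k<\nu$, and $\varphi(h)\sim bh^{-\gamma}$.

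The construction is optimal in the following sense. Let $\xi^*(c)$ be the supremum of the $\xi$ for which some $(c,\xi)$-hybrid exists.

**Proposition 3.2.** *If $\varphi\in\Phi_\infty$ satisfies the first estimate in (3.1) for every $c$, then $\varphi=\varphi_{\mathcal M}$. If it satisfies the second for every $\xi$, then $\varphi=\psi$. Moreover, if $\psi$ has a power tail with exponent $\gamma$, then*
$$\log\xi^*(c)=-\frac3\gamma\Big(\frac c{\alpha^2}\Big)^{1/3}+O(\log c),\qquad c\to\infty,$$
*and the class (3.5) attains this rate.*

**Proof.** The first two claims follow from Lemma 3.1. By (2.3), the choice $\xi=e^{-3n/\gamma}$ meets the hypotheses of Proposition 3.1 for large $n$. This gives the lower bound for $\xi^*(c)$.

For the upper bound we build a test function by discretizing a logarithmic potential, a standard device of weighted approximation (Saff and Totik, 1997).

*Step 1: the potential.* For $v\ge0$, let $U(v)=\operatorname{Re}\{s+(1+s)^{-1}\}-3/2$, where $s=\sqrt{1-v^2}$. Since $s+(1+s)^{-1}=(1-s^3)/v^2$, we have
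$$U(v)\le\min\{0,\ v^{-2}-3/2\}.\tag{3.6}$$
For $t\ge1$, let $m(t)=(t^2-1)^{3/2}/(\pi t^2)$. Elementary calculus gives $0\le m'\le1$ and $t-3/2\le\pi m(t)\le t$.

With $s=\sqrt{1-w}$, the function $\{s+(1+s)^{-1}-3/2\}/w$ is analytic off $[1,\infty)$ and is $O(|w|^{-1/2})$ at infinity. Its imaginary part at $t+i0$ is $-\pi m(\sqrt t)/t$. Cauchy's formula and an integration by parts give
$$U(v)=\int_1^\infty\log\Big|1-\frac{v^2}{t^2}\Big|\,m'(t)\,dt.$$
For $v\ge1$ this follows by continuity from the upper half-plane, because $m'$ is bounded.

*Step 2: discretization.* Let $n\ge4$ and $k=n/2-1$. Define $1=v_0<v_1<\cdots$ by $k\,m(v_j)=j$. Then $v_j\ge\pi j/k$ and $v_{j+1}-v_j\le5$. Put
$$P(v)=\prod_{j\ge1}\Big(1-\frac{v^2}{v_j^2}\Big).$$
Comparison with the product for the sine shows that $P$ has exponential type at most $k$, and that $P(v)\ge\sin(kv)/(kv)$ for $0\le kv\le\pi$.

Let $v\in[v_j,v_{j+1})$, taking $j=0$ if $v<1$. The function $t\mapsto\log|1-v^2/t^2|$ decreases for $t<v$ and increases for $t>v$. For $i\le j$, bound its value at $v_i$ by its average against $k\,m'(t)\,dt$ on $[v_{i-1},v_i]$. For $i>j$, use the average on $[v_i,v_{i+1}]$. Summing,
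$$\log|P(v)|\le kU(v)-\int_{v_j}^{v_{j+1}}\log\Big|1-\frac{v^2}{t^2}\Big|\,k\,m'(t)\,dt.$$
On this last interval, $|1-v^2/t^2|\ge|t-v|/(v+6)$. The mean of $\log(1/|t-v|)$ under a probability density bounded by $k$ is at most $1+\log(2k)$. Hence
$$|P(v)|\le2ek\,(v+6)\,e^{kU(v)}.$$
The even function $F(v)=(P(v)\sin v/v)^2$ has exponential type at most $n$, and $F\ge1/2$ on $[0,1/n]$. By (3.6), it is bounded on $\mathbb R$ and
$$0\le F(v)\le Cn^2e^{-3n/2}e^{(n-2)/v^2}.$$

*Step 3: testing.* Let $H$ be the Schoenberg measure of a $(c,\xi)$-hybrid. For $0<\delta<1$, the function $F((1-\delta)v)\,(\sin(\delta v)/(\delta v))^2$ is integrable and has type at most $n$. By the Paley–Wiener theorem it is a superposition of the functions $\cos(xv)$, $0\le x\le n$. Apply (3.2) with $v=\sqrt{u/\ell}$ and let $\delta\to0$. Dominated convergence gives
$$\int F(\sqrt{u/\ell})\,H(du)=\int F(\sqrt{u/\ell})\,g_{\mathcal M}(u)\,du\le Cn^2e^{-3n/2}\int e^{(n-2)\ell/u}g_{\mathcal M}(u)\,du.$$
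The last integral equals $(n/2)^\nu$. Since $H=G$ on $[0,\xi)$ and $\ell/n^2=1/(4c)$, we obtain
$$G\big([0,\min\{\xi,1/(4c)\})\big)\le Cn^{\nu+2}e^{-3n/2}.$$
By (2.3), the minimum must be $\xi$ when $c$ is large, and then $\xi^{\gamma/2}\le Cn^{\nu+2}e^{-3n/2}$. $\square$

### 3.2 Exact Hybrids in a Fixed Dimension

Fix $d$. We call $\varphi\in\Phi_d$ an *$(r,R)$-exact hybrid* with tail $\psi$ if
$$\varphi=\varphi_{\mathcal M}\ \text{ on }[0,r],\qquad\varphi=\psi\ \text{ on }[R,\infty).$$
The tail may now take negative values.

**Proposition 3.3.** *Suppose that $\psi=\psi_1+\psi_2$ for large $h$, where $\psi_2\in X$ and $\psi_1\in\Phi_d$ has a spectral measure $\mu$ with $\int|\omega|^N\mu(d\omega)<\infty$. The following are equivalent.*

*(a) For every $r>0$, an $(r,R)$-exact hybrid with tail $\psi$ exists for some $R$.*

*(b) The measure $\mu$ has a density $g$, and $g_0\le g\le g_0+f$ a.e. for some radial lower semicontinuous $g_0:\mathbb R^d\to[0,\infty]$.*

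**Proof.** Assume (a). For $r\in\mathbb N$, let $\varphi_r$ be such a hybrid, with spectral measure $F_r$. The function $\psi_1-\varphi_r$ is integrable, so $\mu-F_r=L_r\,d\omega$ with $L_r$ continuous and radial. The function $g_0=\sup_r\max\{L_r,0\}$ is lower semicontinuous, and
$$0\le\mu-g_0\,d\omega\le F_r\qquad\text{for every }r.$$
Since $\varphi_r\to\varphi_{\mathcal M}$ pointwise, $F_r\to f\,d\omega$ weakly. Hence $0\le\mu-g_0\,d\omega\le f\,d\omega$, which is (b).

Assume (b), and fix $r$. The set
$$\mathcal K=\{w\in X:\ \widehat w\le g+(1-\delta)f\ \text{ a.e., for some }\delta>0\}$$
is convex and contains $0$. It is open by (2.4). We claim that some $w\in\mathcal K$ equals $\psi_1$ on $B_r$.

Suppose not. Since $\psi_1\in C^N$, we have $\chi_r\psi_1\in X$. The Hahn–Banach theorem gives a nonzero $\Lambda\in X^*$ that annihilates all functions vanishing on $B_r$ and satisfies $\Lambda(w)\le\Lambda(\chi_r\psi_1)$ on $\mathcal K$. Put
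$$P(\omega)=\Lambda\big(x\mapsto\chi_r(x)\,\Omega(|\omega||x|)\big).$$
This function is radial, real analytic and $O((1+|\omega|)^N)$. Integrating in $X$ shows that $\Lambda(\chi_r\psi_1)=\int Pg$, and that $\Lambda(w)=\Lambda(\chi_rw)=\int P\widehat w$ for radial Schwartz functions $w$. These are dense in $X$, so $P\not\equiv0$.

If $p\ge0$ is a radial test function, then $\widehat w=-tp$ defines an element of $\mathcal K$ for every $t>0$. Letting $t\to\infty$ gives $P\ge0$. By analyticity, $P>0$ a.e.

Lower semicontinuity provides radial test functions $p_j$ with $0\le p_j\le g_0+(1-1/j)f$ and $p_j\to g_0+f$ pointwise. Each is the transform of an element of $\mathcal K$. Fatou's lemma gives
$$\int P\,(g_0+f)\le\int Pg<\infty.$$
Together with (b), this forces $g=g_0+f$ a.e. That is impossible, because $g$ has a finite moment of order $N$ and $f$ does not. The claim follows.

For this $w$ and large $R\ge r$, set
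$$\varphi=\varphi_{\mathcal M}+\psi_1-w+(1-\chi_R)(w+\psi_2-\varphi_{\mathcal M}).$$
It equals $\varphi_{\mathcal M}$ on $[0,r]$ and $\psi$ on $[2R,\infty)$. The first three terms together have spectral density at least $\delta f$. The last term tends to $0$ in $X$ as $R\to\infty$. By (2.4), $\varphi\in\Phi_d$ for large $R$. $\square$

**Remark 3.1.** The criterion is easy to apply.

1. Every $\psi\in\Phi_\infty^0$ is admissible. Take $\psi_1=\int_{(0,1]}e^{-uh^2}G(du)$, whose spectral density is lower semicontinuous by Fatou's lemma. Take $\psi_2=(1-\chi)(\psi-\psi_1)$, which lies in $X$ by (2.2).
2. The hole-effect model $h^{-\lambda}J_\lambda(h)$, with $J_\lambda$ the Bessel function, is admissible for $\lambda>d/2-1$. Its spectral density is a multiple of $(1-|\omega|^2)^{\lambda-d/2}$ on the open unit ball. The resulting hybrids change sign infinitely often. For $\lambda=d/2-1$ the spectral measure is singular, and (a) fails.
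3. The term $f$ in (b) matters. Let $g=af1_E$, where $a>0$ and $E$ is a compact, radial, nowhere dense set of positive measure. Then $g_0$ must vanish, so (a) holds exactly when $a\le1$.

### 3.3 The Length of the Transition

Let $\psi\in\Phi_\infty$ have a power tail $bh^{-\gamma}$. Let $R^*(r)$ be the infimum of the $R\ge r$ for which an $(r,R)$-exact hybrid exists. Let $S$ be the maximum norm of a standard $d$-dimensional Brownian bridge on $[0,1]$, and put
$$\kappa_{d,\gamma}=\frac{2^{\gamma/2}\,\mathbb E S^\gamma}{\Gamma(1+\gamma/2)}.$$

**Proposition 3.4.** *As $r\to\infty$:*

*(i) if $\gamma>d$, then $R^*(r)-r\to0$;*

*(ii) if $\gamma=d$, then $R^*(r)=O(r)$;*

*(iii) if $\gamma<d$, then*
$$R^*(r)\sim\left(\frac{b\,\kappa_{d,\gamma}\,\Gamma(\nu)}{\Gamma(\nu+d/2)\,\Gamma(1+d/2)}\right)^{1/\gamma}\Big(\frac r{4\alpha}\Big)^{d/\gamma}.$$

The proof compares two variances,
$$V(r)=\frac{(2\pi)^df(0)}{|B_{r/2}|},\qquad Q(R)=\int\mathbb P(S^2\ge uR^2/2)\,G(du)=\mathbb E\,G\big([0,2S^2/R^2]\big).$$
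Informally, $V(r)$ is the variance that the Matérn part can give up to very low frequencies, and $Q(R)$ is the variance that the tail requires. Since $S$ has all moments, (2.3) and dominated convergence give
$$Q(R)\sim b\,\kappa_{d,\gamma}R^{-\gamma}.\tag{3.7}$$
Thus (iii) says that $Q(R^*(r))\sim V(r)$.

Each variance corresponds to a known extremal problem. For $V$ it is the Turán problem for the ball (Gorbachev, 2001; Kolountzakis and Révész, 2003). For $Q$ it is the problem of optimal band-limited minorants of Gaussian mixtures, solved by Carneiro and Littmann (2017). We need versions with smoothness and localization, so we prove three lemmas directly.

Let $A=\sqrt{-\Delta}$ on $\mathbb R^d$, and let $A_D$ and $A_N$ be its Dirichlet and Neumann counterparts on $B_a$. If $\rho\in L^2$ is supported in $B_\delta$ with $\delta<a$, then
$$\langle\rho,\cos(sA)\rho\rangle=\langle\rho,\cos(sA_D)\rho\rangle=\langle\rho,\cos(sA_N)\rho\rangle,\qquad|s|\le2(a-\delta).\tag{3.8}$$
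This is the usual finite propagation argument (Cheeger, Gromov and Taylor, 1982). The first term equals $2\|\cos(sA/2)\rho\|^2-\|\rho\|^2$, and likewise for the others. The three waves coincide until they reach the boundary at time $a-\delta$.

Let $W$ be Brownian motion with generator $\Delta$, and let $p_t$ be its density. In integrals against $G(du)$ we write $t=1/(4u)$, so that $e^{-u|x|^2}=p_t(x)/p_t(0)$. The maximal deviation of a bridge of duration $t$ from the linear interpolation of its endpoints is distributed as $\sqrt{2t}\,S$.

**Lemma 3.2.** *If an $(r,R)$-exact hybrid $\varphi$ exists, then*
$$\int e^{-ur^2}\,\mathbb P\big(S^2\ge u(R+2r)^2/2\big)\,G(du)\le V(r).$$

**Proof.** Let $\rho$ be the uniform probability density on $B_{r/2}$, and let $a=(R+r)/2$. The function $w=\psi-\varphi$ vanishes outside $B_R$. Convolution with $w$ is the operator $L(A)$, where $L(\lambda)=\int w(x)\cos(\lambda x_1)\,dx$. Positive definiteness of $\varphi$ gives
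$$L(\lambda)\le\int\frac{e^{-t\lambda^2}}{p_t(0)}\,G(du)$$
for almost every $\lambda>0$, and hence for all $\lambda>0$ by continuity. The spectrum of $A_D$ is positive, so (3.8) yields
$$\langle\rho,w*\rho\rangle=\langle\rho,L(A_D)\rho\rangle\le\int\frac{\langle\rho,e^{-tA_D^2}\rho\rangle}{p_t(0)}\,G(du).$$
The kernel of $e^{-tA_D^2}$ is $p_t(x-y)$ times the probability that the bridge from $x$ to $y$ stays in $B_a$. Therefore
$$\langle\rho,\varphi*\rho\rangle\ge\iiint\rho(x)\rho(y)\,e^{-u|x-y|^2}\,\mathbb P(\text{the bridge leaves }B_a)\,dx\,dy\,G(du).$$
Here $|x-y|\le r$, and the bridge leaves $B_a$ whenever $\sqrt{2t}\,S\ge a+r/2$. That inequality is $S^2\ge u(R+2r)^2/2$. Finally,
$$\langle\rho,\varphi*\rho\rangle=\langle\rho,\varphi_{\mathcal M}*\rho\rangle\le(2\pi)^df(0)\|\rho\|^2=V(r).\qquad\square$$

The next lemma completes the tail to a smooth covariance of small variance. It uses the walk on spheres of Muller (1956), with every radius taken twice.

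**Lemma 3.3.** *For $0<\varepsilon<1$ and $R>0$, there is a smooth $\psi_R\in\Phi_d$, equal to $\psi$ on $[R,\infty)$, such that*
$$\psi_R(0)\le Q((1-\varepsilon)R),\qquad\|\partial^j\psi_R\|_\infty\le C_{j,\varepsilon}R^{-|j|}\psi_R(0).$$

**Proof.** Let $a_0=(1-\varepsilon)R/2$ and $a_i=3\varepsilon R/(\pi i)^2$ for $i\ge1$, so that $2\sum_{i\ge0}a_i=R$. Start $W$ at the origin. Let it exit successive balls of radii $a_0,a_0,a_1,a_1,\dots$, each centred at its current position, and let $T$ be the limit of the exit times. Up to time $T$ we have $|W|\le R$, so $T<\infty$ almost surely.

The steps are independent. By rotational invariance, each displacement is uniform on its sphere and independent of its duration. Hence $W_T$ is independent of $T$, with characteristic function
$$\prod_{i\ge0}\Omega(a_i|\omega|)^2\ge0.$$
For large $|\omega|$, the number of $i$ with $a_i|\omega|\in[1/2,1]$ is of order $|\omega|^{1/2}$, and $\max_{[1/2,1]}|\Omega|<1$. The product therefore decays faster than any power. So $W_T$ has a smooth density $\eta_R=R^{-d}\eta_1(\cdot/R)$, which vanishes outside $B_R$.

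By the strong Markov property, the measure $\mathbb P(W_t\in dx,\ T<t)$ has density
$$k_t=\eta_R*l_t,\qquad l_t=\mathbb E[\,p_{t-T};\ T<t\,].$$
Thus $k_t$ is smooth and radial with a nonnegative Fourier transform, so $k_t\in\Phi_d$. Since $|W_t|>R$ implies $T<t$, we have $k_t=p_t$ for $|x|\ge R$.

On $\{T<t\}$ the path has reached norm $a_0$. Conditioning on $W_t$ gives $k_t(x)\le p_t(x)\,\mathbb P(\sqrt{2t}\,S\ge a_0-|x|)$ for almost every $x$. Letting $x\to0$,
$$k_t(0)/p_t(0)\le\mathbb P\big(S^2\ge u(1-\varepsilon)^2R^2/2\big).$$
Since $\eta_R$ is a probability density on $B_R$ and $k_t\le k_t(0)$, we also have
$$|\partial^jk_t(x)|\le CR^{-d-|j|}\int_{|y-x|\le R}l_t(y)\,dy\le CR^{-d-|j|}\int_{|y-x|\le2R}k_t(y)\,dy\le C'R^{-|j|}k_t(0).$$
The function $\psi_R=\int k_t/p_t(0)\,G(du)$ has all the stated properties. $\square$

**Lemma 3.4.** *For $\varepsilon>0$, there is a radial $q\in C_c^\infty(\mathbb R^d)$ with $q=1$ on $B_1$ and $(2\pi)^d\,\widehat q\le(1+\varepsilon)|B_{1/2}|$.*

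**Proof.** Choose $a=1/2+\delta$, $\delta>0$, with $|B_a|\le(1+\varepsilon/2)|B_{1/2}|$. Let $\rho$ be a smooth radial probability density supported in $B_\delta$, and let $\sigma$ be the spectral measure of $A_N$ at $\rho$. It has moments of all orders. The kernel of $A_N$ consists of the constants, so $\sigma(\{0\})=1/|B_a|$.

The function $\Omega(\lambda h)$ is an average of $\cos(s\lambda)$ over $|s|\le h$. Hence (3.8) gives $\int\Omega(\lambda h)\,\sigma(d\lambda)=(\rho*\rho)(h)$ for $h\le1$. It follows that
$$q_0(h)=|B_a|\Big((\rho*\rho)(h)-\int_{(0,\infty)}\Omega(\lambda h)\,\sigma(d\lambda)\Big)$$
is smooth on $\mathbb R^d$ and equals $1$ on $B_1$. Its signed spectral measure is at most $(2\pi)^{-d}|B_a|\,d\omega$.

Take $\tau\in C_c^\infty\cap\Phi_d$ with $\tau(0)=1$, and set
$$q=q_0\,\tau(\cdot/M)+\chi\,\big(1-\tau(\cdot/M)\big).$$
Then $q=1$ on $B_1$. Multiplication by $\tau(\cdot/M)$ convolves the spectral measure with a probability density, so it preserves the upper bound. The second term tends to $0$ in $L^1$ as $M\to\infty$. A large $M$ gives the result. $\square$

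**Proof of Proposition 3.4.** *Part (i).* Fix $\delta>0$. Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. By (2.2) and $\gamma>d$, the function $\vartheta(h-r)(\psi-\varphi_{\mathcal M})(h)$ tends to $0$ in $X$ as $r\to\infty$. By (2.4), adding it to $\varphi_{\mathcal M}$ gives an $(r,r+\delta)$-exact hybrid for large $r$.

*Upper bound in (iii).* Fix $0<\varepsilon<1/2$, and define $R=R(r)$ by
$$b\,\kappa_{d,\gamma}\big((1-\varepsilon)R\big)^{-\gamma}=(1-2\varepsilon)V(r).$$
Since $\gamma<d$, we have $R/r\to\infty$. Take $\psi_R$ and $q$ from Lemmas 3.3 and 3.4, and put $m=\psi_R(0)$. By (3.7), $m\le(1-\varepsilon)V(r)$ for large $r$. Define
$$\varphi=\psi_R+\chi_r\varphi_{\mathcal M}-m\,q(\cdot/r)-\chi_r(\psi_R-m).\tag{3.9}$$
This equals $\varphi_{\mathcal M}$ on $[0,r]$ and, for large $r$, equals $\psi$ on $[R,\infty)$. Since $\psi_R\in\Phi_d$, it suffices to show that the last three terms together have a nonnegative transform.

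By (2.4), the transform of $\chi_r\varphi_{\mathcal M}$ is at least $(1-o(1))f$, uniformly in $\omega$.

The transform of $m\,q(\cdot/r)$ is $mr^d\,\widehat q(r\omega)$. It is at most $(1-\varepsilon^2)f(0)$ by Lemma 3.4, and at most $C(1+r|\omega|)^{-N}$ by (2.4). Use the first bound on a small fixed ball about the origin and the second outside it. For large $r$, this transform is then at most $(1-\varepsilon^2/2)f$ everywhere.

By Lemma 3.3, the function $x\mapsto\chi(x)(\psi_R(rx)-m)$ has norm $O(mr/R)$ in $X$. By (2.4) and scaling, the transform of $\chi_r(\psi_R-m)$ has modulus at most
$$Cmr^d\,(r/R)\,(1+r|\omega|)^{-N}=o(1)f(\omega).$$
Hence $\varphi\in\Phi_d$ for large $r$. Letting $\varepsilon\to0$ gives $\limsup R^*(r)^\gamma V(r)\le b\,\kappa_{d,\gamma}$.

*Part (ii).* Use (3.9) with a fixed $\varepsilon$ and $R=Mr$. By (3.7), $mr^d=O(M^{-d})$. For a large constant $M$, the transforms of both subtracted terms are at most $f/4$ in modulus, and both terms vanish outside $B_R$. So (3.9) is an exact hybrid for large $r$.

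*Lower bound in (iii).* Apply Lemma 3.2 with $R=R^*(r)+1$, and put $R'=R+2r$. Then
$$V(r)\ge\mathbb E\Big[e^{-2S^2(r/R')^2}\,G\big([0,2S^2/R'^2]\big)\Big].$$
Since $r/R'\le1/2$, (2.3) shows that the right side is at least a positive multiple of $R'^{-\gamma}$. Thus $R'$ is at least a positive multiple of $r^{d/\gamma}$, and $r/R'\to0$. By dominated convergence, the right side is then asymptotic to $b\,\kappa_{d,\gamma}R^*(r)^{-\gamma}$. This gives $\liminf R^*(r)^\gamma V(r)\ge b\,\kappa_{d,\gamma}$.

The stated formula follows from
$$\frac1{V(r)}=\frac{\Gamma(\nu)}{\Gamma(\nu+d/2)\,\Gamma(1+d/2)}\Big(\frac r{4\alpha}\Big)^d.\qquad\square$$

## 4. Illustrations

The law of $S$ is known in every dimension (Pitman and Yor, 1999). For $d=1$ it is Kolmogorov's law, $\mathbb P(S>x)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2x^2}$. For $d=3$ one has $\mathbb ES^\gamma=2^{-\gamma/2}\gamma(\gamma-1)\Gamma(\gamma/2)\zeta(\gamma)$, where $\zeta$ is the Riemann zeta function (Biane, Pitman and Yor, 2001). Therefore
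$$\kappa_{1,\gamma}=2(1-2^{1-\gamma})\zeta(\gamma),\qquad\kappa_{3,\gamma}=2(\gamma-1)\zeta(\gamma),$$
with values at $\gamma=1$ taken by continuity. For the exponential model $e^{-h/\alpha}$ and the Cauchy tail $(1+h^2/\beta)^{-\gamma/2}$, Proposition 3.4 gives the following.

| $d$ | $\gamma$ | $R^*(r)$ as $r\to\infty$ |
|---|---|---|
| 1 | $1/2$ | $\sim(\sqrt2-1)^2\zeta(1/2)^2\sqrt\beta\,(r/\alpha)^2$ |
| 3 | $1$ | $\sim\sqrt\beta\,(r/\alpha)^3/24$ |
| 3 | $2$ | $\sim\pi\sqrt\beta\,(r/\alpha)^{3/2}/12$ |
| 3 | $>3$ | $r+o(1)$ |

A nonincreasing hybrid would need $\psi(R)\le\varphi_{\mathcal M}(r)$, so its $R$ would grow exponentially in $r$. Hybrids that attain these polynomial rates are therefore not monotone.

## 5. Conclusions and Perspectives

A Matérn core can be combined with a prescribed tail up to optimal exponential errors in all dimensions, and without error in a fixed dimension. Under an exact hybrid, a Gaussian field observed on a set of diameter at most $r$ has the Matérn law itself. Likelihoods and kriging predictors on that set are then the Matérn ones, in every dimension and even under long memory. Such data carry no information about the tail exponent.

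These gains have a computational price. The model (3.5) is explicit, but it requires quadrature, whereas the original hybrid is expressed through incomplete gamma functions. For general tails, Proposition 3.3 is an existence result. Two questions remain open.

**Growing dimension.** For fixed $r$, the dependence of $R^*(r)$ on $d$ would connect Propositions 3.2 and 3.4. We have not determined it.

**Multivariate fields.** For matrix-valued covariances, the natural analogue of the comparison between $Q$ and $V$ is a matrix inequality. It would be useful to know whether it still determines the transition length.
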